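# The exact worst-case size of $U$- and $F$-tests for variance components in one-way random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how liberal the usual tests for the between-treatment variance component can be when nothing is known about the error distribution. As the number $k$ of treatments grows, the size of the $U$-test of Nobre, Singer and Silvapulle with critical value $z\ge 1.64$ is asymptotically at most $1-e^{-\lambda}$, where $(1-\lambda)/\sqrt\lambda=z$. This holds for every design and all exchangeable errors, without moment conditions. The bound is attained in balanced designs, where it is also the exact limiting worst-case size of the classical $F$-test: a nominal level of 5% becomes 20.0%. The $F$-test keeps this guarantee only under very slight imbalance. One extra observation in a vanishing fraction of the treatments can drive its size to one. The proof rests on a decomposition of all limits of the permutation distribution of the statistic, which need not be normal or even infinitely divisible.

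## 1. Introduction

In the one-way random effects model

$$Y_{ij}=\mu+b_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n_i\ (n_i\ge2),\tag{1.1}$$

the absence of treatment effects is the hypothesis $\mathcal H_0:\sigma_b^2=0$, where $\sigma_b^2=\mathrm{Var}[b_i]$. Let $n=\sum_i n_i$, and let $\mathrm{SQ}(b)$ and $\mathrm{SQ}(e)$ be the sums of squares between and within treatments. The classical test rejects when

$$F=\frac{\mathrm{SQ}(b)/(k-1)}{\mathrm{SQ}(e)/(n-k)}\tag{1.2}$$

exceeds $f_\alpha$, the upper $\alpha$-point of the $F_{k-1,n-k}$ distribution.

To dispense with normality, Nobre, Singer and Silvapulle [11] built a test on the $U$-statistic decomposition of Pinheiro et al. [14]. They showed that its statistic is asymptotically standard normal as $k\to\infty$, for a fixed error law with finite fourth moment. In their simulations the $U$-test was liberal, but appeared preferable to the $F$-test for nonnormal data.

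This leaves open how large the probability of a false rejection can be when the error law is unknown. For the $F$-test, the question of robustness goes back to Pearson [12]. Limit theorems for a fixed law do not settle it, because the convergence is not uniform in the law.

We answer the question for a large number of treatments. For $z\ge0$ put

$$\lambda(z)=\Big(\frac{\sqrt{z^2+4}-z}{2}\Big)^2,\qquad \Pi(z)=1-e^{-\lambda(z)},\tag{1.3}$$

so that $\lambda=\lambda(z)$ solves $(1-\lambda)/\sqrt\lambda=z$. At every nominal level $\alpha\le0.05$, the worst-case size of the $U$-test is asymptotically at most $\Pi(z_\alpha)$, where $z_\alpha$ is the upper $\alpha$-point of $\mathcal N(0,1)$. In balanced designs, the worst-case sizes of both tests converge to $\Pi(z_\alpha)$.

Section 2 states the results for the $U$-test. Section 3 gives numerical values and treats the $F$-test. Section 4 discusses related work. The longer proofs are in the appendices.

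## 2. The worst-case size of the $U$-test

Let $S_i^2$ be the sample variance in treatment $i$, and $U_n^0$ that of the pooled observations $Y_1,\dots,Y_n$. Following [11], put $W_n=\sum_i(n_i/n)S_i^2$ and $B_n=U_n^0-W_n$. Then

$$T_n:=\binom n2B_n=\sum_{r<t}\eta_{rt}Y_rY_t,\tag{2.1}$$

where $\eta_{rt}=(n-1)/(n_i-1)-1$ if $r$ and $t$ both belong to treatment $i$, and $\eta_{rt}=-1$ otherwise. The weights satisfy $\sum_{t\ne r}\eta_{rt}=0$ for each $r$, and

$$M_n:=\sum_{r<t}\eta_{rt}^2=(n-1)^2s^2-\binom n2,\qquad s^2:=\sum_i\frac{n_i}{2(n_i-1)}\in[k/2,k].\tag{2.2}$$

The $U$-test rejects when $J_n\ge z$, where

$$J_n=\frac{T_n}{W_n\sqrt{M_n}}=\frac{\tilde J_n}{1-\kappa_n\tilde J_n},\qquad \tilde J_n=\frac{T_n}{U_n^0\sqrt{M_n}},\qquad \kappa_n=\frac{\sqrt{M_n}}{\binom n2}\sim\frac{2s}{n}\to0.\tag{2.3}$$

If all observations coincide, neither test rejects. A positive number divided by zero is read as $+\infty$.

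Throughout, $\mathcal H_0$ holds and limits are taken along an arbitrary sequence of designs with $k\to\infty$. The $n_i$ may be bounded or not. We measure imbalance by

$$d=\frac1k\sum_i\Big|\frac{n_i}{\bar n}-1\Big|,\qquad \bar n=n/k .$$

**Theorem 2.1.** *Let $z\ge1.64$.*

*(i) For every sequence of designs,*
$$\limsup_{k\to\infty}\ \sup\ \mathbb P(J_n\ge z)\le\Pi(z),$$
*where the supremum is over all exchangeable joint laws of the $n$ errors.*

*(ii) If $d\to0$, the supremum converges to $\Pi(z)$. The same is true of the supremum over i.i.d. Bernoulli errors.*

*(iii) If $d\to0$, there is a single law, not depending on $k$, such that i.i.d. errors with this law give $\limsup_k\mathbb P(J_n\ge z)=\Pi(z)$.*

The worst case is a birthday problem. The data are zeros with about $\sqrt k$ ones, and the number of treatments containing two ones is approximately Poisson with mean $\lambda(z)$. One such coincidence is enough for rejection.

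Part (i) says that no error distribution does worse. To prove it, we first describe the possible limits of the permutation distribution.

**Theorem 2.2.** *For each design let the data be a uniformly random permutation of an arbitrary nonconstant vector $x\in\mathbb R^n$. Every subsequence has a further subsequence along which $J_n$ and $\tilde J_n$ converge in distribution to*

$$R+G+V.\tag{2.4}$$

*Here $R$, $G$, $V$ are independent with mean zero, $G$ is normal (possibly degenerate), and $V$ is infinitely divisible. Moreover, for some $v\in[0,1]$ and $\beta\in[0,1-v]$,*

$$\mathrm{Var}[R]\le2v\beta,\qquad \mathrm{Var}[G]\ge\beta^2,\qquad \mathrm{Var}[G+V]\le(1-v)^2.\tag{2.5}$$

The number $v$ is the share of the total sum of squares carried by a few gross outliers. The number $\beta$ is the share carried by observations of moderate size. The term $R$ comes from products of an outlier with the moderate observations in its treatment.

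This term cannot be omitted. Take $n_i=2$, one value $\sqrt{n/2}$, and the other values split evenly between $\pm1/\sqrt2$. The limit is then a symmetric variable with values $\pm1/\sqrt2$ plus an independent $\mathcal N(0,1/4)$ variable. Its characteristic function has zeros, so it is not infinitely divisible.

However, (2.5) ties $R$ to the normal component. Either the variance of $R$ is small compared with the variance lost to the outliers, or $G$ provides substantial smoothing. This leads to the following bound.

**Theorem 2.3.** *If $R,G,V$ are as in Theorem 2.2 and $z\ge1.64$, then $\mathbb P(R+G+V\ge z)\le\Pi(z)$.*

*Proof of Theorem 2.1(i).* An exchangeable law is a mixture of laws of randomly permuted fixed vectors. For each design, choose a nonconstant vector whose rejection probability is within $1/k$ of the supremum. Take a subsequence attaining the upper limit, and apply Theorems 2.2 and 2.3 and the portmanteau theorem to the closed set $[z,\infty)$. □

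Parts (ii) and (iii) are proved in Appendix C.

If the empirical laws of the squared standardized data are uniformly integrable, the proof of Theorem 2.2 gives $v=0$ and $\beta=1$, so the limit is $\mathcal N(0,1)$. By the strong law of large numbers, this applies to almost every sample from a fixed law with finite positive variance. Thus the null limit in [11] holds for all designs under a second moment alone, and the law in Theorem 2.1(iii) must have infinite variance.

## 3. Numerical values and the $F$-test

### 3.1. Size of the $U$-test

Theorem 2.1 can be inverted. For $\alpha\le0.2$, the smallest critical value that gives asymptotic level $\alpha$ over all designs and all error laws is

$$z_\alpha^*=\frac{1+\log(1-\alpha)}{\sqrt{-\log(1-\alpha)}} .$$

**Table 1.** *Limiting worst-case sizes and corrected critical values*

| Nominal level $\alpha$ | 5% | 2.5% | 1% | 0.1% |
|---|---|---|---|---|
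| $z_\alpha$ | 1.645 | 1.960 | 2.326 | 3.090 |
| Worst-case size $\Pi(z_\alpha)$ | 20.0% | 16.2% | 12.8% | 8.4% |
| $z_\alpha^*$ | 4.19 | 6.13 | 9.87 | 31.6 |

In balanced designs these limits do not depend on the number of replicates, however fast it grows.

### 3.2. The $F$-test under balance and imbalance

The $F$-test has the same worst case in balanced designs. It loses this protection once the imbalance is of larger order than $k^{-1/2}$.

**Theorem 3.1.** *Let $0<\alpha\le0.05$.*

*(i) If $\sqrt k\,d\to0$, then $\sup\mathbb P(F>f_\alpha)\to\Pi(z_\alpha)$. The supremum may be taken over exchangeable errors or over i.i.d. errors.*

*(ii) If the $n_i$ are bounded and $\sqrt k\,d\to\infty$, then $\mathbb P(F>f_\alpha)\to1/2$ for i.i.d. Bernoulli$(k^{-1/2})$ errors.*

*(iii) Fix $m\ge2$. Let $h$ treatments have $m+1$ observations and the others $m$, where $h/\sqrt k\to\infty$ and $h/k\to0$. Then the supremum of $\mathbb P(F>f_\alpha)$ over i.i.d. log-normal errors tends to $1$.*

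In (iii) we have $d\to0$. So in the same designs, the worst-case size of the nominal 5% $U$-test tends to 20.0% and that of the $F$-test tends to 100%.

## 4. Discussion and conclusion

The theorems make precise the preference for the $U$-test expressed in [11]. Its size inflation has a ceiling that holds for all designs and all error distributions, and the $F$-test has no ceiling below one. The ceiling is nevertheless high. When the data may be sparse or very heavy-tailed, the permutation distribution of $J_n$, which gives exact level, is a better reference than the normal law.

Boos and Brownie [5], Akritas and Arnold [1] and Akritas and Papadatos [2] obtain normal limits for analysis of variance with many treatments under moment conditions. The interaction of kurtosis with unequal leverages, which underlies Theorem 3.1(ii), is known from Box and Watson [6] and from [2]. Xia et al. [18] review this literature and bound the size error of the $F$-test by Wasserstein distances from rotational invariance. Efron [8] and Pinelis [13] bound the size of one-sample tests under symmetry. Nonnormal limits of quadratic forms are known for particular classes, such as sparse Bernoulli variables [4] and self-normalized variables with regularly varying tails [7]. We know of no earlier determination of the worst-case size of either test over all error laws.

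Several ideas in the proofs are borrowed. The coupling in Appendix A is due to Hájek [9]. The auxiliary inequalities of Appendix B belong to the family of extremal problems begun by Hoeffding and Shrikhande [10]. Lemma B.1 is a Poisson version of the chain-insertion argument used by Vlassis and Thomas [17] to prove Gaffke's conjecture. The reduction to equal weights in Lemma B.2 is in the spirit of Székely and Bakirov [16]. Comparison through functions with convex derivative is familiar from Bentkus [3] and Pinelis [13]. We prove the versions that we need, and use standard facts on infinitely divisible laws as in Sato [15].

Three matters remain open. We do not prove the upper bound for $z<1.64$, so the nominal 10% level is not covered. We give no rate of convergence in $k$. Finally, when $d\not\to0$ we have only the upper bound for the $U$-test, and the exact worst case may depend on the design.

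## Appendix A: Proof of Theorem 2.2

By invariance, assume that $\sum x_l=0$, $\sum x_l^2=n$ and $|x_1|\ge|x_2|\ge\cdots$. Let $X$ be the permuted vector, and put

$$Q(y)=\frac1{ns}\sum_{r<t}\eta_{rt}y_ry_t .$$

Adding a constant to all coordinates does not change $Q$. By (2.2) and (2.3), it suffices to find the limit of $Q(X)$. We pass to subsequences without further comment.

**Step 1: separating the outliers.** Let $x_l^2/n\to a_l$ for each $l$, and put $v=\sum_l a_l\le1$. Set $K=k^{1/8}$. Choose integers $L\le K$ tending to infinity so slowly that $n^{-1}\sum_{l\le L}x_l^2\to v$. Since $a_l\to0$, we also have $x_{L+1}^2/n\to0$. We call $x_1,\dots,x_L$ the outliers.

Subtract from every coordinate the mean of $x_{L+1},\dots,x_n$, which is $O(\sqrt{L/n})$, and keep the same notation. The preceding limits are unaffected. The uniform law $H$ on the $n-L$ remaining values now has mean zero and variance $\sigma^2\to1-v$. For large $k$,

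$$\|x\|^2\le2n,\qquad \Big(\sum_{l\le L}|x_l|\Big)^2\le2Ln.\tag{A.1}$$

**Step 2: coupling.** Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $H$. Independently, place the outliers at $L$ distinct random positions, and let $O$ be the resulting vector with zeros elsewhere. Fill the free positions with the remaining values, in the same order as the $\xi_r$ at those positions, breaking ties at random. This gives a uniformly random permutation, which we take as $X$. Put $X'=O+\xi$.

Let $\hat H$ be the empirical distribution function of the $\xi_r$ at the free positions. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ and the monotone matching give

$$\frac1{n-L}\sum_{r\text{ free}}(X_r-\xi_r)^2\le4\int|y|\,|\hat H(y)-H(y)|\,dy .$$

By Chebyshev's inequality, $H(y)(1-H(y))\le\sigma^2/y^2$. Hence the right side has expectation at most $8\sigma\max_{l>L}|x_l|/\sqrt{n-L}\to0$. It follows that $\mathbb E\|X-X'\|^2=o(n)$.

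For a symmetric, jointly exchangeable array $(D_{rt})$, the zero row sums of $\eta$ imply

$$\mathbb E\Big(\sum_{r<t}\eta_{rt}D_{rt}\Big)^2=M_n\,\mathbb E\big[D_{12}^2-2D_{12}D_{13}+D_{12}D_{34}\big]\le4M_n\,\mathbb E[D_{12}^2].$$

The pairs $(X_r,X_r')$ are exchangeable. Apply this bound to $D_{rt}=X_rX_t-X_r'X_t'$, conditionally on the unordered collection of pairs. The conditional second moment of $Q(X)-Q(X')$ is then at most

$$\frac{8\|X-X'\|^2(\|X\|^2+\|X'\|^2)}{n(n-1)}=o_P(1).$$

Hence $Q(X)=Q(O+\xi)+o_P(1)$.

**Step 3: expansion.** The average of $|\eta_{rt}|$ is at most 2, so (A.1) gives $\mathbb E|Q(O)|\le2L/s\to0$. In the other terms of $Q(O+\xi)$, the summand $-1$ in the weights contributes

$$-\frac1{ns}\Big(\sum_{r\ne t}O_r\xi_t+\sum_{r<t}\xi_r\xi_t\Big),$$

whose second moment is $O(L/s^2)\to0$. Therefore

$$Q(X)=\frac{n-1}{n}\Big(R_n+\sum_i\zeta_i\Big)+o_P(1),$$

where

$$R_n=\frac1s\sum_{l\le L}x_l\bar\xi_{(l)},\qquad \zeta_i=\frac1{s(n_i-1)}\sum_{j<j'}\xi_{ij}\xi_{ij'} .$$

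Here $\bar\xi_{(l)}$ is the mean of the $\xi$'s at the other $n_i-1$ positions of the treatment that contains $x_l$.

Put $\omega_i=n_i/\{2(n_i-1)s^2\}$. Then $\sum\omega_i=1$, $\omega_i\le s^{-2}$ and $\mathrm{Var}[\zeta_i]=\omega_i\sigma^4$. In the treatments containing outliers, replace $\zeta_i$ by an independent copy. This changes $\sum\zeta_i$ by $O(\sqrt L/s)$ in $L^2$, preserves its law, and makes it independent of $R_n$. So we may find the two limits separately and convolve them.

**Step 4: the limit of $R_n$.** Let

$$\xi_{ij}'=\xi_{ij}1\{|\xi_{ij}|\le K\sqrt{n_i}\}-\mu_i,$$

where $\mu_i$ makes the mean zero, and let $\beta_i=\mathrm{Var}[\xi'_{ij}]\le\sigma^2$. Then

$$|\mu_i|\le\sigma^2/K,\qquad \mathbb E|\xi_{ij}-\xi'_{ij}|\le\frac{2\sigma^2}{K\sqrt{n_i}},\qquad \mathbb E[\xi_{ij}\xi'_{ij}]=\beta_i+\mu_i^2 .$$

Let $\sum\omega_i\beta_i\to\beta\le1-v$ and $\sum\omega_i\beta_i^2\to g$. By Jensen's inequality, $g\ge\beta^2$. Define $R_n'$ and $\zeta_i'$ with $\xi'$ in place of $\xi$.

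An outlier falls in treatment $i$ with probability $n_i/n$. Since $\sum\sqrt{n_i}\le\sqrt{nk}$,

$$\mathbb E|R_n-R_n'|\le\frac{\sqrt{2Ln}}s\sum_i\frac{n_i}n\,\frac{2\sigma^2}{K\sqrt{n_i}}=O(\sqrt L/K)\to0 .$$

The diagonal terms of $\mathbb E[R_n'^2]$ sum to

$$\frac1{s^2}\sum_{l\le L}x_l^2\sum_i\frac{n_i}n\frac{\beta_i}{n_i-1}\to2v\beta .$$

Two given outliers both fall in treatment $i$ with probability $n_i(n_i-1)/\{n(n-1)\}$. The covariance of the corresponding means is then between $0$ and $\sigma^2/(n_i-1)$. By (A.1), the off-diagonal terms total $O(L/s^2)\to0$. Thus $R_n$ converges in law to a variable $R$ with mean zero and variance at most $2v\beta$.

**Step 5: the limit of $\sum\zeta_i$.** The vectors $(\zeta_i',\zeta_i-\zeta_i')$ are independent and centered, with uniformly small variances of bounded sum. Their sum therefore converges in law to a centered infinitely divisible vector $(G,V)$. By Fatou's lemma, $\mathrm{Var}[G+V]\le(1-v)^2$.

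We have $2s(n_i-1)\zeta_i'=(\sum_j\xi'_{ij})^2-\sum_j\xi_{ij}'^2$ and $|\xi'_{ij}|\le2K\sqrt{n_i}$. Rosenthal's inequality gives $\mathbb E[\zeta_i'^4]\le CK^6/s^4$ for an absolute constant $C$. Hence $\sum_i\mathbb E[\zeta_i'^4]=O(k^{-1/4})$. So $G\sim\mathcal N(0,g)$, and $\sum\zeta_i'$ is bounded in $L^4$. By uniform integrability,

$$\mathbb E[GV]=\lim\sum_i\omega_i\{(\beta_i+\mu_i^2)^2-\beta_i^2\}=0 .$$

Because $G$ is normal, the Lévy measure of $(G,V)$ is carried by the second axis. Thus $\mathbb E[GV]$ is the off-diagonal entry of the Gaussian covariance matrix of $(G,V)$. It vanishes, so $G$ and $V$ are independent. □

## Appendix B: Proof of Theorem 2.3

Notation introduced here is local to this appendix. The variables $E,E_1,E_2,\dots$ are independent standard exponentials. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$.

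We use two facts about sums of independent exponentials with arbitrary positive scales. First, they have log-concave densities. Second, if $L\ge0$ has distribution function $H$, and $L+wE$ has distribution function $\tilde H$ and density $\tilde h$, then

$$H-\tilde H=w\tilde h.\tag{B.1}$$

### B.1. Positive jumps

**Lemma B.1.** *Let $x_i,w_i,\nu_i>0$ for $i$ in a finite set, and let $N_i$ be independent Poisson variables with means $\nu_i$. Put $m=\sum w_i\nu_i$ and let $t>0$. There are indices $i_1,\dots,i_p$, possibly repeated, such that $x_{i_1}+\dots+x_{i_p}\ge t$ and*

$$\mathbb P\Big(\sum x_iN_i\ge t\Big)\le\mathbb P(w_{i_1}E_1+\dots+w_{i_p}E_p\le m).$$

*Proof.* For an infinite sequence of indices $c=(i_1,i_2,\dots)$, put $y_j=x_{i_1}+\dots+x_{i_j}$. Let $H_j$ and $h_j$ be the distribution function and density of $L_j=w_{i_1}E_1+\dots+w_{i_j}E_j$, with $y_0=0$ and $H_0=1$. For a function $u$ that is constant on $[t,\infty)$, define

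$$\Lambda_c(u,a)=\sum_{j\ge0}\{H_j(a)-H_{j+1}(a)\}u(y_j)=u(0)+\sum_{j\ge1}H_j(a)\{u(y_j)-u(y_{j-1})\}.$$

This depends only on a bounded initial segment of $c$.

Fix an index, with parameters $(x,w)$, and fix $a>0$. Let $\tilde H_j$ and $\tilde h_j$ refer to $L_j+wE$. Put $r_0=0$ and $r_j=h_j(a)/\tilde h_j(a)$ for $j\ge1$.

The sequence $r_j$ is nondecreasing. Indeed, differentiating (B.1) gives $h_j/h_{j+1}=1+w_{i_{j+1}}h_{j+1}'/h_{j+1}$, which is nonincreasing by log-concavity. Hence $1/r_j=\mathbb E[h_j(a-wE)/h_j(a)]$ is nonincreasing in $j$.

Let $c^l$ be the sequence obtained by inserting the fixed index after the $l$-th term of $c$, for $l\ge0$. With all distribution functions evaluated at $a$,

$$\Lambda_{c^l}-\Lambda_c=\sum_{j\ge l}(\tilde H_j-\tilde H_{j+1})\{u(y_j+x)-u(y_j)\}-\sum_{j>l}(H_j-\tilde H_j)\{u(y_j)-u(y_{j-1})\}.$$

By (B.1), $r_{j+1}(\tilde H_j-\tilde H_{j+1})=H_j-H_{j+1}$ and $r_j(H_j-\tilde H_j)=wh_j$. Therefore

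$$\sum_{l\ge0}(r_{l+1}-r_l)(\Lambda_{c^l}-\Lambda_c)=\Lambda_c\big(u(\cdot+x)-u,\,a\big)-w\,\partial_a\Lambda_c(u,a).\tag{B.2}$$

Let $(S_\theta)$ be the compound Poisson process with jumps $x_i$ at rates $\nu_i$. Put

$$u_\theta(y)=\mathbb P(y+S_{1-\theta}\ge t),\qquad \Psi(\theta)=\max_c\Lambda_c(u_\theta,\theta m).$$

Then $\Psi$ is the maximum of finitely many smooth functions on $[0,1]$, and $\partial_\theta u_\theta=-\sum\nu_i\{u_\theta(\cdot+x_i)-u_\theta\}$.

Fix $\theta\in(0,1)$ and a maximizing $c$. The left side of (B.2) is nonpositive for every inserted index $i$. Multiplying by $\nu_i$ and summing gives $\frac{d}{d\theta}\Lambda_c(u_\theta,\theta m)\ge0$. So $\Psi$ is nondecreasing.

Finally, $\Psi(0)=\mathbb P(S_1\ge t)$ and $\Psi(1)=\max_cH_p(m)$, where $p$ is the first index with $y_p\ge t$. □

**Lemma B.2.** *Let $z>0$ and $w(x)=x+zx^2/2$. For all $x_1,\dots,x_p\ge0$,*

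$$\mathbb P\Big(\sum_jw(x_j)E_j\le\sum_jx_j-z/2\Big)\le\Pi(z).$$

*Proof.* For fixed $p$, the probability is continuous in $x$. It is at most $p\max_j x_j/w(\max_j x_j)$, which tends to zero at infinity. So it has a positive maximum. At a maximizer, discard the zero coordinates. Put $w_j=w(x_j)$ and $t=\sum x_j-z/2>0$, and let $h$ be the density of $\sum w_jE_j$.

The partial derivative in $x_j$ is $h(t)-w'(x_j)\mathbb E[h(t-w_jE)]$, and $w'(x_j)=(1+2zw_j)^{1/2}$. Put

$$\ell(y)=h(t-y)/h(t),\qquad \ell_0(y)=\mathbb E[e^{-2zy\Xi}],$$

where $\Xi$ has the arcsine law on $(0,1)$. Since $\mathbb E[\ell_0(wE)]=\mathbb E[(1+2zw\Xi)^{-1}]=(1+2zw)^{-1/2}$, stationarity means that

$$\int_0^\infty e^{-y/w_j}\{\ell(y)-\ell_0(y)\}\,dy=0\quad\text{for all }j.\tag{B.3}$$

Now $\ell$ is log-concave and vanishes beyond $t$, while $\ell_0$ is positive and log-convex. Both equal 1 at zero. Thus, for some $y_0\in[0,t]$, the difference $\ell-\ell_0$ is nonnegative before $y_0$ and nonpositive after it.

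Suppose that $w_i<w_j$, and put $\rho=1/w_i-1/w_j$. By (B.3), the function $e^{-y/w_i}(e^{\rho y}-e^{\rho y_0})(\ell-\ell_0)$ integrates to zero. But it is nonpositive, and negative beyond $t$. This contradiction shows that all the positive coordinates have a common value $x$. Let $q$ be their number.

The maximum is therefore $\mathbb P(\Gamma_q\le a)$, where $\Gamma_q=E_1+\dots+E_q$ and $a\,w(x)=qx-z/2$. We have $(q-a)x=z(ax^2+1)/2\ge zx\sqrt a$. Hence the maximum is at most $\mathbb P(Z_q\ge z)$, where $Z_q=(q-\Gamma_q)/\sqrt{\Gamma_q}$. Since $\mathbb P(Z_1\ge z)=\Pi(z)$, it remains to show that

$$D(z):=\mathbb P(Z_1\ge z)-\mathbb P(Z_q\ge z)\ge0\qquad(z\ge0).$$

Put $\rho_q=\sqrt{z^2+4q}$ and $a_q=(\rho_q-z)^2/4$. The density of $Z_q$ is $g_q(z)=2a_q^qe^{-a_q}/\{(q-1)!\,\rho_q\}$, and $(\log g_q)'=-z(1-z/\rho_q+\rho_q^{-2})$. Thus

$$\Big(\log\frac{g_q}{g_1}\Big)'=z\Big(\frac1{\rho_1}-\frac1{\rho_q}\Big)\Big(\frac1{\rho_1}+\frac1{\rho_q}-z\Big).$$

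For $q\ge2$, the ratio $g_q/g_1$ first increases and then decreases. It starts above 1, because $g_q(0)=q^{q+1/2}e^{-q}/q!$ increases with $q$. So $D'=g_q-g_1$ changes sign at most once, from positive to negative.

Also $D(\infty)=0$. The survival function $\bar H$ of $\Gamma_q$ is log-concave, so $\log\bar H(q)\ge\mathbb E[\log\bar H(\Gamma_q)]=-1$. This gives $D(0)\ge0$, and hence $D\ge0$. □

**Lemma B.3.** *Let $V_+$ be centered and infinitely divisible, with no negative jumps and with variance at most 1. Then $\mathbb P(V_+\ge z)\le\Pi(z)$ for all $z>0$.*

*Proof.* First let $V_+=\sum x_i(N_i-\nu_i)$ be a finite sum, with $\sum x_i^2\nu_i\le1$. Apply Lemma B.1 with $w_i=w(x_i)$ and $t=z+\sum x_i\nu_i$. Then

$$m\le t-z/2\le x_{i_1}+\dots+x_{i_p}-z/2,$$

and Lemma B.2 gives the bound. A general $V_+$, with or without a normal component, is a weak limit of such sums, as one sees by discretizing Kolmogorov's canonical measure. The bound passes to the limit because $\Pi$ is continuous. □

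### B.2. Negative jumps and a small arbitrary summand

**Lemma B.4.** *Let $V$ and $R$ be independent and centered, with $V$ infinitely divisible and $\mathrm{Var}[V]+4\,\mathrm{Var}[R]\le1$. Then $\mathbb P(V+R\ge z)\le\Pi(z)$ for $z\ge1.64$.*

*Proof.* We prove this whenever $\lambda(z)<0.224$, which includes $z\ge1.64$. Write $V=V_++V_-$, where $V_-$ is the compensated sum of the negative jumps. Put

$$\sigma^2=1-\mathrm{Var}[V_-]-4\,\mathrm{Var}[R]\ge\mathrm{Var}[V_+].$$

We may assume that $\sigma>0$. Otherwise multiply $V$, $R$ and $z$ by a constant slightly below 1, and let the constant tend to 1.

Let $t=z/\sigma$, $Y=V_-/z$ and $Y'=R/z$. Let $\delta$ and $\delta'$ be the variances of $Y$ and $Y'$, so that

$$\delta+4\delta'=z^{-2}-t^{-2}=:\Delta .$$

By Lemma B.3, $\mathbb P(V+R\ge z)\le\mathbb E[g(Y+Y')]$, where $g(y)=\Pi(t(1-y))$ for $y<1$ and $g(y)=1$ for $y\ge1$.

*A majorant for $g$.* Put $\Pi_j=(-1)^j\Pi^{(j)}$. From $\lambda'=-2\lambda^{3/2}/(1+\lambda)$ we get

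$$\Pi_1=\frac{2\lambda^{3/2}e^{-\lambda}}{1+\lambda},\qquad \Pi_2=\frac{2\lambda^2(1-\lambda)(3+2\lambda)e^{-\lambda}}{(1+\lambda)^3},\qquad \Pi_3=\frac{4\lambda^{5/2}e^{-\lambda}P(\lambda)}{(1+\lambda)^5},$$

where $P(\lambda)=6-9\lambda-10\lambda^2+\lambda^3+2\lambda^4$. Let $t_0<1.64$ be defined by $\lambda(t_0)=0.224$.

For $\lambda\le0.224$ we have $P\ge3.48$ and $P'\ge-13.48$. So the logarithmic derivative of $\Pi_3$ in $\lambda$ is at least $5/(2\lambda)-6-13.48/3.48>0$. Thus $\Pi_3$ is positive and decreasing on $[t_0,\infty)$. For $\lambda\ge0.224$, the bounds $P\le6-9\lambda<4$ and $\lambda/(1+\lambda)^2\le1/4$ give $\Pi_3\le1/2$. Hence $\Pi_3\le\bar\Pi_3$, where the nonincreasing function $\bar\Pi_3$ equals $1/2$ on $(0,t_0)$ and $\Pi_3$ on $[t_0,\infty)$.

Define $A(t)=t^2\Pi_2(t)/2$ and $B(t)=1-\Pi(t)-t\Pi_1(t)-A(t)$. With $\lambda=\lambda(t)$,

$$e^\lambda A=\frac{3\lambda-7\lambda^2+3\lambda^3+3\lambda^4-2\lambda^5}{(1+\lambda)^3},\qquad e^\lambda B=\frac{1-2\lambda+8\lambda^2-\lambda^4+2\lambda^5}{(1+\lambda)^3}.\tag{B.4}$$

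Both are positive, $B'(t)=t^2\Pi_3(t)/2$, and $B(t_0)>0.41>t_0^3/12$. We claim that

$$g(y)\le\Pi(t)+t\Pi_1(t)y+Ay^2+B\min(y_+^3,1)\qquad\text{for all real }y.\tag{B.5}$$

For $y\ge1$, the right side is at least 1. For $y\le0$, use Taylor's formula and $\Pi_3\ge0$ on $[t,\infty)$. For $0<y<1$, the Taylor remainder is

$$\frac{t^3y^3}2\int_0^1(1-\theta)^2\Pi_3(t-t\theta y)\,d\theta\le y^3\int_0^t\frac{x^2}2\bar\Pi_3(x)\,dx=y^3\Big\{\frac{t_0^3}{12}+B(t)-B(t_0)\Big\}\le By^3 .$$

This proves (B.5).

*The cubic term.* Let $\psi(y)=y_+^3-(y-1)_+^3$. Its second derivative $6\min(y_+,1)$ is bounded and nondecreasing. For all real $y$ and $y'$,

$$\min\{(y+y')_+^3,1\}\le\psi(y)+\psi'(y)y'+(1+2y_+)y'^2.\tag{B.6}$$

For $y\le0$ this is immediate, and for $y\ge1$ it follows from $\psi''\le6$. For $0<y<1$, the right side is $y^3+3y^2y'+(1+2y)y'^2$. This quadratic in $y'$ is nonnegative, since its discriminant is $y^3(y-4)$. It dominates $(y+y')^3$ for $y'\le1-y$, equals 1 at $y'=1-y$, and increases after that point.

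Let $(Y_\theta)$ be the Lévy process with $Y_1=Y$ and Lévy measure $\nu$. Put $S=Y_\theta+\sqrt{(1-\theta)\delta}\,Z$, with $Z$ independent of the process. Since $\nu$ is carried by $(-\infty,0)$ and $\psi''$ is nondecreasing,

$$\frac d{d\theta}\mathbb E[\psi(S)]=\mathbb E\int\Big\{\psi(S+x)-\psi(S)-x\psi'(S)-\frac{x^2}2\psi''(S)\Big\}\nu(dx)\le0 .$$

Therefore $\mathbb E[\psi(Y)]\le\delta^{3/2}\,\mathbb E[Z_+^3]\le c\,\delta^{3/2}$, with $c=0.798$. Also $2\mathbb E[Y_+]\le\sqrt\delta$. Combining (B.5), (B.6) and $\delta\le\Delta$, we obtain

$$\mathbb P(V+R\ge z)\le\Pi(t)+\delta\big(A+cB\sqrt\Delta\big)+\delta'\big(A+B+B\sqrt\Delta\big).\tag{B.7}$$

*Comparison with $\Pi(z)$.* Let $\lambda=\lambda(t)\le\lambda_1=\lambda(z)\le0.224$, and put $\Sigma=0.534-0.7\lambda\ge0.377$. Since $t^{-2}=\lambda/(1-\lambda)^2$,

$$\Delta=\frac{(\lambda_1-\lambda)(1-\lambda\lambda_1)}{(1-\lambda)^2(1-\lambda_1)^2}.$$

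Using $1-e^{-x}\ge x(1-x/2)$, we find

$$e^\lambda\{\Pi(z)-\Pi(t)\}\ge\Delta\Big(1-\frac{\lambda_1-\lambda}2\Big)\frac{(1-\lambda)^2(1-\lambda_1)^2}{1-\lambda\lambda_1}.$$

The factor multiplying $\Delta$ decreases in $\lambda_1$. At $\lambda_1=0.224$ it is at least

$$0.776^2(0.888+\lambda/2)(1+0.224\lambda)(1-\lambda)^2\ge(0.534+0.42\lambda)(1-\lambda)^2\ge\Sigma .$$

Hence

$$\Pi(z)-\Pi(t)\ge e^{-\lambda}\Sigma\,(\delta+4\delta').\tag{B.8}$$

Next, $\Delta\le0.61^2-\lambda$, so $c\sqrt\Delta\le0.487-0.65\lambda$. In (B.4), drop $-2\lambda^5$ from the first numerator and $-\lambda^4+2\lambda^5$ from the second, since both are nonpositive. This gives, for $\lambda\le0.224$,

$$\begin{aligned}(1+\lambda)^3\big\{\Sigma-e^\lambda(A+cB\sqrt\Delta)\big\}&\ge0.047-0.474\lambda+1.306\lambda^2+0.634\lambda^3-3.7\lambda^4\\&\ge0.047-0.474\lambda+1.26\lambda^2>0 .\end{aligned}$$

The last quadratic has negative discriminant. Thus $e^\lambda(A+cB\sqrt\Delta)\le\Sigma$. Since $A+B\le e^{-\lambda}$, it also follows that

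$$e^\lambda(A+B+B\sqrt\Delta)\le1+\Sigma/c\le4\Sigma .$$

Inserting these two bounds in (B.7) and using (B.8) completes the proof. □

### B.3. A normal component, and the end of the proof

From $1-e^{-\lambda}\ge\lambda(1-\lambda/2)$ and $1/\lambda=z^2+2-\lambda$, we get

$$\Pi(z)\ge\frac1{z^2+5/2}.\tag{B.9}$$

**Lemma B.5.** *Let $X_0$ be centered and independent of $Z$, with variance at most $0.96$. Then $\mathbb P(X_0+Z/5\ge z)\le\Pi(z)$ for $z\ge1.64$.*

*Proof.* Put $z'=z+0.37$, $a=0.96/z'$ and $D=z'+a\ge2.48$. We claim that for all real $x$,

$$\Phi(5(x-z))\le(x+a)^2/D^2+\bar\Phi(10z/3).$$

For $x\le z/3$ this is clear. For $x\ge z$, put $y=5(x-z)$. Then $(x+a)/D=1+(y-1.85)/(5D)$ and $\sqrt{\Phi(y)}\le1-\bar\Phi(y)/2$. So it suffices that $y+6.2\,\bar\Phi(y)\ge1.85$ for $y\ge0$. This convex function is smallest where $\varphi(y)=1/6.2$, that is, at $y=1.345\ldots$, and its value there exceeds $1.89$.

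On $[z/3,z]$, the ratio $\Phi(5(x-z))/(x+a)^2$ increases, because its logarithmic derivative is at least $10\varphi(0)-6/z>0$. So this range follows from the case $x=z$.

Taking expectations,

$$\mathbb P(X_0+Z/5\ge z)\le\frac1{1+z'^2/0.96}+\bar\Phi(10z/3).$$

For $z\ge1.64$ we have $1+z'^2/0.96\ge1.003\,(z^2+5/2)$ and $(z^2+5/2)e^{-50z^2/9}<10^{-5}$. Now apply (B.9). □

*Proof of Theorem 2.3.* By (2.5), the total variance is at most $(1-v)^2+2v\beta\le1$. There are three cases.

1. If $\beta\ge1/5$, then $\mathrm{Var}[G]\ge1/25$, and Lemma B.5 applies.
2. If $\beta<1/5$ and $v\le2/5$, then $\mathrm{Var}[G+V]+4\,\mathrm{Var}[R]\le(1-v)^2+8v/5\le1$. Lemma B.4 applies to $G+V$ and $R$.
3. If $\beta<1/5$ and $v>2/5$, the total variance is at most $(1-v)^2+2v/5\le0.52$. Cantelli's inequality gives the bound $1/(1+z^2/0.52)\le1/(z^2+5/2)$, and (B.9) applies. □

## Appendix C: Proofs of Theorem 2.1(ii), (iii) and Theorem 3.1

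**Theorem 2.1(ii).** We have

$$\Big|\frac{n_i}{n_i-1}-\frac{\bar n}{\bar n-1}\Big|\le2\Big|\frac{n_i}{\bar n}-1\Big| .$$

So $d\to0$ implies

$$2s^2\sim n/(\bar n-1).\tag{C.1}$$

Fix $0<\lambda<\lambda(z)$, and take Bernoulli$(p)$ errors with $n(\bar n-1)p^2=2\lambda$. Then $\bar np\to0$ and $np\sim2s\sqrt\lambda\to\infty$. The number $N$ of ones satisfies $N/(np)\to1$ in probability, and $U_n^0/p\to1$ in probability.

Call a treatment regular if $|n_i/\bar n-1|\le\sqrt d$. All but at most $k\sqrt d$ treatments are regular. Each regular treatment contains at least two ones with probability $(1+o(1))\lambda/k$, uniformly in $i$. So the probability that some regular treatment does so tends to $1-e^{-\lambda}$.

On that event, (2.1) and (C.1) give

$$T_n\ge(1+o(1))\frac n{\bar n-1}-\frac{N^2}2=2s^2\{1-\lambda+o_P(1)\}.$$

Also $U_n^0\sqrt{M_n}=2s^2\sqrt\lambda\,\{1+o_P(1)\}$. Thus, on the same event,

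$$\tilde J_n\ge(1-\lambda)/\sqrt\lambda+o_P(1),\qquad\text{where }(1-\lambda)/\sqrt\lambda>z.\tag{C.2}$$

Since $J_n\ge\tilde J_n$, letting $\lambda\uparrow\lambda(z)$ and using part (i) proves the claim. □

**Theorem 2.1(iii).** By (C.2), there are $k_1<k_2<\cdots$ and $p_j\le2^{-j}$ such that Bernoulli$(p_j)$ errors in design $k_j$ give $\mathbb P(\tilde J_n>z)\ge\Pi(z)-1/j$. After thinning the sequence, we may assume that $n(k_j)\sum_{l>j}p_l\le1/j$.

Let the errors be i.i.d. copies of $\sum_jt_j\varepsilon_j$, where the $\varepsilon_j$ are independent Bernoulli$(p_j)$ variables. The sum has finitely many nonzero terms almost surely. The statistic $\tilde J_n$ is continuous at nonconstant vectors. So we may choose $t_j>0$ recursively, so large that in design $k_j$ the inequality $\tilde J_n>z$ at any zero–one vector survives coordinatewise perturbations of size $(t_1+\dots+t_{j-1})/t_j$.

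In design $k_j$, with probability at least $1-1/j$, no term with index above $j$ occurs in the sample. By scale invariance, $\mathbb P(J_n\ge z)\ge\Pi(z)-2/j$. Part (i) gives the reverse inequality for the upper limit. □

**Theorem 3.1.** Put $\Delta_n=\sum_i(1-n_i/\bar n)S_i^2$. Then $\mathrm{SQ}(e)=(n-k)W_n-\Delta_n$ and $\mathrm{SQ}(b)+\mathrm{SQ}(e)=(n-1)U_n^0$. Consequently,

$$F-1=\frac{n-1}{k-1}\,\frac{\Theta}{1-\Theta},\qquad \Theta=\kappa_n\tilde J_n+\frac{\Delta_n}{(n-k)U_n^0}.$$

The normal approximation to the $F$ distribution gives $f_\alpha-1=(z_\alpha+o(1))\{2/k+2/(n-k)\}^{1/2}$. So the test rejects exactly when

$$\Theta/\gamma>z_\alpha+o(1),\qquad \gamma=\Big\{\frac{2k}{n(n-k)}\Big\}^{1/2},\tag{C.3}$$

where the $o(1)$ term is nonrandom. By Theorem 2.2, $\tilde J_n$ is tight, uniformly over exchangeable errors.

(i) By (C.1), $\kappa_n\sim\gamma$. Under random permutation $\mathbb E[S_i^2]=U_n^0$, so $\mathbb E|\Delta_n|\le kd\,U_n^0$. Since $(n-k)\gamma\ge\sqrt k$, we obtain

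$$\Theta/\gamma=(1+o(1))\tilde J_n+O_P(\sqrt k\,d),$$

uniformly over exchangeable errors. The upper bound follows from Theorems 2.2 and 2.3, as in Section 2. The lower bound follows from (C.2).

(ii) The numbers $n_i-\bar n$ sum to zero. Those of absolute value below $1/2$ are all equal, because the $n_i$ are integers. The others therefore carry at least half of $\sum|n_i-\bar n|$, and

$$\sum_i(n_i-\bar n)^2\ge\tfrac14\sum_i|n_i-\bar n| .$$

For Bernoulli$(k^{-1/2})$ errors and bounded $n_i$, the $S_i^2$ are bounded and independent. They have a common mean and variances of exact order $k^{-1/2}$. Hence $\mathbb E[\Delta_n]=0$, and $\mathrm{Var}[\Delta_n]$ is at least a positive constant times $\sqrt k\,d\to\infty$. By Lindeberg's theorem, $\Delta_n/\sqrt{\mathrm{Var}[\Delta_n]}$ is asymptotically standard normal.

The ratio $\kappa_n/\gamma$ is bounded, and $(n-k)U_n^0\gamma$ is bounded away from zero and infinity in probability. So the probability of (C.3) tends to $1/2$.

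(iii) Fix the design and take $e_{ij}=\exp(\tau Z_{ij})$, with independent standard normal $Z_{ij}$. As $\tau\to\infty$, the error vector divided by its largest entry converges almost surely to a coordinate vector with uniformly distributed position. At a coordinate vector in treatment $i$, the statistic $F$ is continuous and equals

$$F_i=1+\frac{(n-1)(n-kn_i)}{n(n_i-1)(k-1)} .$$

So the worst-case size is at least $\sum_{i:F_i>f_\alpha}n_i/n$. In the stated designs, $n_i=m$ gives $F_i-1\ge h/\{(m-1)k\}$, whereas $f_\alpha-1=O(k^{-1/2})$. For large $k$, the worst-case size is therefore at least $m(k-h)/n$, which tends to 1. □

## References

[1] Akritas, M. and Arnold, S. (2000). Asymptotics for analysis of variance when the number of levels is large. *J. Amer. Statist. Assoc.* **95** 212–226.

[2] Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. *J. Amer. Statist. Assoc.* **99** 368–382.

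[3] Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32** 1650–1673.

[4] Bhattacharya, B. B., Mukherjee, S. and Mukherjee, S. (2021). Asymptotic distribution of Bernoulli quadratic forms. *Ann. Appl. Probab.* **31** 1548–1597.

[5] Boos, D. D. and Brownie, C. (1995). ANOVA and rank tests when the number of treatments is large. *Statist. Probab. Lett.* **23** 183–191.

[6] Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. *Biometrika* **49** 93–106.

[7] Dong, Z., Heiny, J. and Yao, J. (2026). Quadratic form of heavy-tailed self-normalized random vector with applications in $\alpha$-heavy Marčenko–Pastur law. arXiv:2603.07132.

[8] Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

[9] Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32** 506–523.

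[10] Hoeffding, W. and Shrikhande, S. S. (1955). Bounds for the distribution function of a sum of independent, identically distributed random variables. *Ann. Math. Statist.* **26** 439–449.

[11] Nobre, J. S., Singer, J. M. and Silvapulle, M. J. (2008). $U$-tests for variance components in one-way random effects models. *IMS Collections* **1** 197–210. arXiv:0805.2316.

[12] Pearson, E. S. (1931). The analysis of variance in cases of non-normal variation. *Biometrika* **23** 114–133.

[13] Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368.

[14] Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi-$U$-statistics, martingales and nonstandard asymptotics. *J. Multivariate Anal.* **100** 1645–1656.

[15] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

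[16] Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* **126** 184–202.

[17] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

[18] Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.
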